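# The Value of Adaptive Execution under Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a risk-averse trader can lose by committing to a deterministic trading schedule instead of reacting to prices. Time is discrete, price increments are independent and centered, and the impact cost is a nonnegative convex function of the schedule. The number of assets, the horizon and the increment distributions are arbitrary. The *adaptivity gap* of a risk measure is the worst ratio, over all such models, of the best deterministic value to the best adaptive value.

We determine this gap, up to a universal constant factor, for every law-invariant coherent risk measure. It is governed by two quantities: how much the measure penalizes the repetition of a shock, and how much it discounts a cost that is rarely paid. The gap equals one exactly for the mean, the worst case, and the entropic values-at-risk.

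For conditional value-at-risk (CVaR) at level $q$ we also find the leading constant. With $L=\log(1/\min\{q,1-q\})$, the gap is $(1+o(1))L/(2\log L)$ both as $q\to1$ and as $q\to0$. This remains true when nonconvex impact costs are allowed.

## 1. Introduction

An execution algorithm either follows a schedule fixed in advance or revises it as prices move. Almgren and Chriss (2000) optimize over fixed schedules. When price increments are independent, this restriction costs nothing under exponential utility (Schied, Schöneborn and Tehranchi, 2010). It does have a cost under other utility functions (Schied and Schöneborn, 2009) and under the mean–variance criterion (Lorenz and Almgren, 2011), even though past prices say nothing about future increments.

Min, Moallemi and Maglaras (2022) compute this cost for a CVaR objective, with one asset, Brownian prices, quadratic costs and an infinite horizon. The ratio of the best deterministic value to the best adaptive value depends only on the level $q$. It lies between about 1.05 and 1.15 for moderate $q$, tends to one as $q\to0$, and diverges as $q\to1$. Other comparisons also concern particular models. Brigo and Piat (2016) find small gains in two benchmarks, and Bellani et al. (2018) find larger gains when prices are predictable.

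These results leave open how much of the benefit of adaptivity is dictated by the risk criterion alone. They also do not say which criteria make deterministic schedules safe to use in every model.

**This paper.** We answer both questions for law-invariant coherent risk measures $\rho$, over discrete-time models with independent centered increments and nonnegative convex impact costs. Theorem 1 states that, for $\rho$ other than the mean,
$$
\operatorname{Gap}(\rho)\asymp\sup_{0<\lambda\le1/2}\min\{K(\lambda),D(\lambda)\},
$$
with universal constants. Here $K(\lambda)$ compares a Poisson number of shocks, of mean $\lambda$, with a single shock of probability $\lambda$. The quantity $D(\lambda)$ compares a cost that is always paid with the same cost paid with probability $\lambda$. Neither involves a control problem.

**Practical contributions.** First, one simple kind of policy attains the gap up to a constant factor: hold the position until the first shock, then pay to exit.

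Second, the choice of risk measure matters a great deal. Deterministic schedules are always optimal exactly for the entropic values-at-risk and their two limits (Theorem 2). They are within a universal factor of optimal for all proportional hazard measures, however risk averse. For some spectral measures no finite factor suffices (Corollary 2).

Third, the CVaR gap diverges at the same rate at both ends of the range of $q$ (Theorem 3). The divergence as $q\to1$ found by Min et al. thus has a model-free counterpart, whereas the vanishing benefit as $q\to0$ does not survive jumps. The extremal policy takes profits when $q$ is near one and stops losses when $q$ is near zero.

These are worst-case statements. The lower bounds use non-Gaussian increments, the universal upper constant is large, and we do not treat continuous time.

**Mathematical contributions.** We turn an adaptive policy into a schedule by averaging it over a set of scenarios. Replaying a predictable strategy against fresh noise is the idea behind decoupling (de la Peña and Giné, 1999). Comparison with compound Poisson sums is the Kruglov method for rearrangement-invariant spaces (Braverman, 1994; Astashkin and Sukochev, 2005), which Astashkin, Sukochev and Wong (2011) apply to martingale differences. Our $K$ is a variant of the norm of the Kruglov operator. The order $L/\log L$ is familiar from Rosenthal's inequality (Johnson, Schechtman and Zinn, 1985).

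Averaging over typical scenarios does not give the right order for every $\rho$. The new step is to average over a *rare* set, selected by an exponential inequality, whose probability is tuned to balance $K$ against $D$.

**Organization of paper.** Section 2 sets up the problem, and §3 constructs schedules from policies. Section 4 characterizes the gap, and §5 evaluates it for CVaR and other spectral measures. The longer proofs are in the appendix.

## 2. Problem

### 2.1. Model

There are $T<\infty$ periods and $n$ assets. The price increments $\xi_1,\dots,\xi_T\in\mathbb R^n$ are independent, integrable and centered. They generate the filtration $(\mathcal F_t)$, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$.

**Schedules.** A schedule $x=(x_1,\dots,x_T)$ lists the positions held in each period. It belongs to a nonempty Borel set $\mathcal X\subset\mathbb R^{nT}$ and has a Borel impact cost $I(x)\in[0,\infty)$. The model is *convex* if $\mathcal X$ and $I$ are convex. This covers convex power-law costs, spreads, linear transient impact and cross-impact with a positive semidefinite kernel, deadlines, and participation limits.

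**Policies.** A policy is a bounded random element $X$ of $\mathcal X$ such that $X_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb EI(X)<\infty$. Its implementation shortfall is
$$
C^X=I(X)-\sum_{t=1}^TX_t\cdot\xi_t .
$$

### 2.2. Coherent Risk Measures

Following Min et al., we use the scaled CVaR
$$
S_q[Y]=q\operatorname{CVaR}_q[Y]=\sup\{\mathbb E[QY]:0\le Q\le1,\ \mathbb EQ=q\}.
$$
It is concave in $q$. For centered $Y$ it vanishes at $q=0$ and $q=1$, and $S_q[-Y]=S_{1-q}[Y]$.

Every law-invariant coherent risk measure on the bounded variables of an atomless space has the form
$$
\rho[Y]=\sup_{\mu\in\mathcal M}\int_{(0,1]}\operatorname{CVaR}_q[Y]\,\mu(dq)\tag{1}
$$
for some set $\mathcal M$ of probability measures (Kusuoka, 2001; Jouini, Schachermayer and Touzi, 2006). We use (1) to define $\rho$ on $L^1$, allowing the value $+\infty$. Then $\rho$ is sublinear and, by Fatou's lemma, lower semicontinuous on $L^1$. The *risk premium* is
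$$
\mathsf d[Y]=\rho[Y]-\mathbb EY\ge0 .
$$
It is sublinear, but $\mathsf d[-Y]$ may differ from $\mathsf d[Y]$.

We write $\le_{st}$, $\le_{cx}$ and $\le_{icx}$ for the stochastic, convex and increasing convex orders. Each is preserved by independent sums, and $Y\le_{icx}Z$ holds exactly when $S_q[Y]\le S_q[Z]$ for all $q$ (Shaked and Shanthikumar, 2007). Hence $\rho$ respects all three orders.

Throughout, $\varepsilon$ is a fair sign, $\beta_\lambda$ is Bernoulli with mean $\lambda$, and $N_\lambda$ is Poisson with mean $\lambda$. They are independent of everything else. We write $\Pi_\lambda\zeta$ for the sum of $N_\lambda$ independent copies of $\zeta$.

**Lemma 1 (Properties of the risk premium).** *Let $Y$ and $Z$ be integrable.*

1. *If $Y$ is a conditional expectation of $Z$, or a nondecreasing 1-Lipschitz function of $Z$, then $\mathsf d[Y]\le\mathsf d[Z]$.*
2. *$\frac12\mathbb E|Y-\mathbb EY|\,\mathsf d[\varepsilon]\le\mathsf d[Y]\le\|Y-\mathbb EY\|_\infty\,\mathsf d[\varepsilon]$.*
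3. *If $Y\ge0$ and $Y\le_{icx}Z$, then $\mathsf d[\pm Y]\le\mathsf d[\pm Z]+\mathbb E[Z]\,\mathsf d[\varepsilon]$.*
4. *If $\mathbb EY\ge0$ and $0<\lambda<1$, then $\operatorname{CVaR}_\lambda[Y]\,\mathsf d[\beta_\lambda]\le\rho[Y]$.*
5. *If $\mathbb EY=0$ and $|Y|\le_{st}Z$, then $\mathsf d[Y]\le2\,\mathsf d[\varepsilon Z]$.*

If $\rho\ne\mathbb E$, then $\mathsf d[\varepsilon]>0$ by (1). Part 2 then gives $\mathsf d[Y]>0$ for every nonconstant $Y$.

### 2.3. Adaptivity Gap

Let $V=\inf_X\rho[C^X]$ and $V^{\det}=\inf_{x\in\mathcal X}\rho[C^x]$, so that $0\le V\le V^{\det}$.

**Definition 1.** $\operatorname{Gap}(\rho)$ is the least constant $G$ such that $V^{\det}\le G\,V$ in every convex model. It is $+\infty$ if there is no such constant.

**Definition 2.** For $\rho\neq\mathbb E$ and $0<\lambda\le1$, the *repetition factor* and the *discount factor* are
$$
K(\lambda)=\sup_{\zeta}\frac{\mathsf d[\Pi_\lambda\zeta]}{\mathsf d[\beta_\lambda\zeta]},
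\qquad
D(\lambda)=\sup_{\zeta\ge0}\frac{\rho[\zeta]}{\rho[\beta_\lambda\zeta]} .
$$
The suprema run over bounded $\zeta$ for which the denominator is nonzero.

**Lemma 2.** *For $\lambda\le1/2$ we have $K(\lambda)\ge1$. The function $D$ is nonincreasing, with $D(1)=1$, $D(\lambda/2)\le2D(\lambda)$ and $D(\lambda)\ge1/\rho[\beta_\lambda]$. The bounds $\mathsf d[\Pi_\lambda\zeta]\le K(\lambda)\mathsf d[\beta_\lambda\zeta]$ (for $\lambda\le1/2$) and $\rho[\zeta]\le D(\lambda)\rho[\beta_\lambda\zeta]$ (for $\zeta\ge0$) extend to integrable $\zeta$.*

Both lemmas are proved in Appendix A.

## 3. From Adaptive Policies to Deterministic Schedules

In this section $\rho\ne\mathbb E$. Fix a policy $X$ and a finite number $A>\rho[C^X]$. Put $\Delta_t(z)=-X_t\cdot z$ and $M_t=\sum_{s\le t}\Delta_s(\xi_s)$. Since $I\ge0$ and $M$ is a martingale,
$$
\mathbb EI(X)\le A,\qquad \mathsf d[M_T]=\rho[M_T]\le A.
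$$
Proofs for this section are in Appendix B.

### 3.1. Averaging over Scenarios

Given $\ell>0$ and $\ell'\in\{\ell,\infty\}$, let $\tau$ be the first time $M$ leaves $[-\ell',\ell]$, with $\tau=\infty$ if it never does. For $t\le\tau$, define the overshoots
$$
o_t^+(z)=(M_{t-1}+\Delta_t(z)-\ell)^+,\qquad o_t^-(z)=(-\ell'-M_{t-1}-\Delta_t(z))^+ .
$$
Set them to zero for $t>\tau$. These random functions are $\mathcal F_{t-1}$-measurable. Let $O^\pm=\sum_to_t^\pm(\xi_t)$, a sum with at most one nonzero term. Both $O^+$ and $-O^-$ are nondecreasing 1-Lipschitz functions of $M_{\tau\wedge T}$, so Lemma 1(1) gives
$$
\mathsf d[\pm O^\pm]\le A.\tag{2}
$$

Let $\xi'$ be an independent copy of $\xi$. For an event $\mathcal E\in\mathcal F_T$ of positive probability, let $\mathbb E^*$ denote the average over $\xi$ conditional on $\mathcal E$, with $\xi'$ held fixed.

**Lemma 3 (Averaging).** *In a convex model,*
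$$
V^{\det}\le\mathbb E^*I(X)+\rho\Big[\sum_t\mathbb E^*\Delta_t(\xi_t')\Big],
\qquad
U^\pm:=\sum_t\mathbb E^*o_t^\pm(\xi_t')\le_{icx}\Pi_{1/\mathbb P(\mathcal E)}O^\pm .
$$

### 3.2. An Exponential Inequality

The next lemma finds scenarios along which the policy takes little risk. Let $\psi(y)=e^y-1-y$, fix $u>0$, and put $\theta=u/\ell$. Define
$$
\hat\Delta_t=(\Delta_t-o_t^+)\mathbf 1_{\{t\le\tau\}},\qquad
\varphi_t=\mathbb E_{t-1}\psi\big(\theta\hat\Delta_t(\xi_t)\big),\qquad
\Lambda=\sum_t\log(1+\varphi_t).
$$
The partial sums of the $\hat\Delta_t(\xi_t)$ are $\hat M_t=\min\{M_{t\wedge\tau},\ell\}$.

**Lemma 4.** *In any model, suppose that $\lambda\le1/2$ and $\operatorname{CVaR}_\lambda[M_T]\le\ell$. Then $\mathbb P(O^+>0)\le\lambda$ and $\mathbb EO^+\le2\lambda\ell$. Moreover, for $\kappa\ge1$ and $F(y)=e^y+(\kappa-1)(1+y)$,*
$$
\mathbb E\Big[F(\theta\hat M_T)\prod_t(1+\varphi_t/\kappa)^{-1}\Big]\ge\kappa-2\lambda u\,(e^u+\kappa-1).\tag{3}
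$$

The case $\kappa=1$ suffices for Theorem 1. Large $\kappa$ gives the sharp constant in Theorem 3.

### 3.3. Three Upper Bounds

Below, $c$ denotes a universal constant whose value may change between occurrences.

**Proposition 1 (Typical scenarios).** *In a convex model, $V^{\det}\le c\,(K(\lambda)+1/\lambda)\,V$ for every $\lambda\le1/2$.*

**Proposition 2 (Rare scenarios).** *In a convex model, if $\lambda\le e^{-9}$ and $\rho[\beta_\lambda]\ge2\lambda$, then $V^{\det}\le c\,(K(\lambda)+D(\lambda))\,V$.*

**Proposition 3 (Worst scenarios).** *In any model, if $g_0=\inf_{\lambda>0}\rho[\beta_\lambda]$ is positive, then $V^{\det}\le V/g_0$.*

## 4. Characterization of the Gap

### 4.1. Size of the Gap

**Theorem 1 (Adaptivity gap).** *There is a universal constant $c$ such that every law-invariant coherent risk measure $\rho\ne\mathbb E$ satisfies*
$$
\tfrac1{12}\,\Gamma(\rho)\le\operatorname{Gap}(\rho)\le c\,\Gamma(\rho),
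\qquad
\Gamma(\rho):=\sup_{0<\lambda\le1/2}\min\{K(\lambda),D(\lambda)\}.
$$
*In addition, for every $\lambda\le1/2$,*
$$
\operatorname{Gap}(\rho)\le c\,(K(\lambda)+D(\lambda)).\tag{4}
$$

The proof is in Appendix C. To interpret the formula, consider a trader who can either sit through a stream of shocks or pay to exit. A schedule must accept at least half of one of these two burdens. An adaptive trader can exit after the first shock. This reduces the first burden by a factor of order $K(\lambda)$ and the second by a factor $D(\lambda)$. The theorem says that no convex model offers more than a constant multiple of this advantage.

**Corollary 1.** *For $\rho\ne\mathbb E$, the gap is finite if and only if $K(\lambda)<\infty$ for some $\lambda\le1/2$, or $\inf_\lambda\rho[\beta_\lambda]>0$.*

*Proof.* Each $D(\lambda)$ is finite by Lemma 2, so sufficiency follows from (4) and Proposition 3. If both conditions fail, then $\Gamma(\rho)=\sup_\lambda D(\lambda)=\infty$. ∎

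### 4.2. Risk Measures with No Gap

For $0<H<\infty$, the entropic value-at-risk of Ahmadi-Javid (2012) is
$$
\operatorname{EVaR}_H[Y]=\inf_{\theta>0}\frac{\log\mathbb Ee^{\theta Y}+H}{\theta}.
$$
We set $\operatorname{EVaR}_0=\mathbb E$ and $\operatorname{EVaR}_\infty=\operatorname{ess\,sup}$.

**Theorem 2 (No gap).** *A law-invariant coherent risk measure has $\operatorname{Gap}(\rho)=1$ if and only if $\rho=\operatorname{EVaR}_H$ for some $H\in[0,\infty]$.*

Sufficiency is the exponential-utility argument of Schied, Schöneborn and Tehranchi (2010). The new part is necessity. Having no gap is weaker than time consistency, which in this class leaves only the mean and the worst case (Kupper and Schachermayer, 2009).

## 5. Cost Analysis: CVaR and Spectral Measures

### 5.1. Conditional Value-at-Risk

**Theorem 3 (CVaR).** *Let $L=\log(1/\min\{q,1-q\})$. As $q\to0$ or $q\to1$,*
$$
\operatorname{Gap}(\operatorname{CVaR}_q)=(1+o(1))\,\frac{L}{2\log L}.
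$$
*The same holds if the gap is taken over all models of §2.1, convex or not.*

The proof is in Appendix D. The extremal model has $(1+o(1))L/(2\log L)$ periods. The next proposition shows that no convex model can manage with asymptotically fewer.

**Proposition 4.** *In a convex model with $T$ periods, $V^{\det}\le T\,V$ for every $\rho$.*

*Proof.* Let $\bar x=\mathbb EX$. Then $\mathbb E[C^X\mid\xi_t]=\mathbb E[I(X)\mid\xi_t]-\bar x_t\cdot\xi_t$. The first term is nonnegative, and for $t=T$ it equals $\mathbb EI(X)\ge I(\bar x)$. Hence $C^{\bar x}\le\sum_t\mathbb E[C^X\mid\xi_t]$. Each summand has risk at most $\rho[C^X]$. ∎

### 5.2. Spectral Measures

The measure $\rho$ is *spectral* if $\mathcal M$ can be taken to be a single point. In that case $g(s)=\rho[\beta_s]$ is continuous and concave. With $h(s)=g(s)-s$, we have $\mathsf d[Y]=\int_{\mathbb R}h(\mathbb P(Y>y))\,dy$.

**Corollary 2.** *Let $\rho\neq\mathbb E$ be spectral, let $\lambda\le1/2$, and put $\pi_k(s)=\mathbb P(N_s\ge k)$. Then*
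$$
D(\lambda)=\sup_{0<s\le1}\frac{g(s)}{g(\lambda s)},\qquad
K(\lambda)=\sup_{0<s\le\lambda}\max\Big\{\sum_{k\ge1}\frac{h(\pi_k(s))}{h(s)},\ \sum_{k\ge1}\frac{h(1-\pi_k(s))}{h(1-s)}\Big\}.
$$
*Consequently:*

1. *For the proportional hazard measures $g(s)=s^\alpha$, the gap is bounded uniformly over $\alpha\in(0,1)$.*
2. *For all $w\in(0,1]$ and $q\in(0,1)$, the gap of $(1-w)\mathbb E+w\operatorname{CVaR}_q$ is within a universal factor of the gap of $\operatorname{CVaR}_q$.*
3. *For $g(s)=2/(2+\log(1/s))$, the gap is infinite.*

## References

- Ahmadi-Javid, A. (2012). Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.* 155.
- Almgren, R. and Chriss, N. (2000). Optimal execution of portfolio transactions. *J. Risk* 3.
- Astashkin, S. and Sukochev, F. (2005). Series of independent random variables in rearrangement invariant spaces: an operator approach. *Israel J. Math.* 145.
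- Astashkin, S., Sukochev, F. and Wong, C. P. (2011). Disjointification of martingale differences and conditionally independent random variables with some applications. *Studia Math.* 205.
- Bellani, C., Brigo, D., Done, A. and Neuman, E. (2018). Static vs adaptive strategies for optimal execution with signals. arXiv:1811.11265.
- Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57.
- Braverman, M. (1994). *Independent Random Variables and Rearrangement Invariant Spaces.* Cambridge University Press.
- Brigo, D. and Piat, C. (2016). Static vs adapted optimal execution strategies in two benchmark trading models. arXiv:1609.05523.
- de la Peña, V. and Giné, E. (1999). *Decoupling.* Springer.
- Johnson, W., Schechtman, G. and Zinn, J. (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* 13.
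- Jouini, E., Schachermayer, W. and Touzi, N. (2006). Law invariant risk measures have the Fatou property. *Adv. Math. Econ.* 9.
- Kupper, M. and Schachermayer, W. (2009). Representation results for law invariant time consistent functions. *Math. Financ. Econ.* 2.
- Kusuoka, S. (2001). On law invariant coherent risk measures. *Adv. Math. Econ.* 3.
- Lorenz, J. and Almgren, R. (2011). Mean-variance optimal adaptive execution. *Appl. Math. Finance* 18.
- Min, S., Moallemi, C. and Maglaras, C. (2022). Risk-sensitive optimal execution via a conditional value-at-risk objective. arXiv:2201.11962.
- Schied, A. and Schöneborn, T. (2009). Risk aversion and the dynamics of optimal liquidation strategies in illiquid markets. *Finance Stoch.* 13.
- Schied, A., Schöneborn, T. and Tehranchi, M. (2010). Optimal basket liquidation for CARA investors is deterministic. *Appl. Math. Finance* 17.
- Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders.* Springer.

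---

**Organization of appendix.** Appendices A–D contain the proofs for §§2–5, in that order. When $\lambda$ is fixed, we abbreviate $K=K(\lambda)$ and $D=D(\lambda)$.

## A. Proofs for §2

**Proof of Lemma 1.** By (1), $\mathsf d[Y]=\sup_\mu\int q^{-1}S_q[Y-\mathbb EY]\,\mu(dq)$. Also $S_q[\varepsilon]=\min\{q,1-q\}$.

*Part 1.* For conditional expectations, use Jensen's inequality. In the other case $Y$ and $Z-Y$ are comonotone. Hence $S_q$ is additive over their centered versions, and it is nonnegative on each.

*Part 2.* The concave function $q\mapsto S_q[Y-\mathbb EY]$ vanishes at both endpoints and has maximum $\frac12\mathbb E|Y-\mathbb EY|$. It is therefore at least this maximum times $\min\{q,1-q\}$. For the upper bound, a centered variable with values in $[-b,b]$ is $\le_{cx}b\varepsilon$.

*Part 3.* We claim that
$$
S_q[Y-\mathbb EY]\le S_q[Z-\mathbb EZ]+\min\{q,1-q\}\,\mathbb EZ .
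$$
For $q\le1/2$, use $S_q[Y]\le S_q[Z]$ and $\mathbb EY\ge0$. For $q\ge1/2$, the left side is at most $(1-q)\mathbb EY\le(1-q)\mathbb EZ$. Replacing $q$ by $1-q$ gives the same inequality with both centered variables negated.

*Part 4.* Let $m=\operatorname{CVaR}_\lambda[Y]$. Conditioning on the worst $\lambda$-fraction of outcomes and its complement gives
$$
Y\ge_{cx}\mathbb EY+\frac{m-\mathbb EY}{1-\lambda}(\beta_\lambda-\lambda).
$$
Thus $\rho[Y]\ge\mathbb EY+(m-\mathbb EY)\mathsf d[\beta_\lambda]\ge m\,\mathsf d[\beta_\lambda]$, because $\mathsf d[\beta_\lambda]\le1$.

*Part 5.* If $Y'$ is an independent copy, then $Y\le_{cx}Y-Y'$, which has the law of $\varepsilon(Y-Y')$. So $\mathsf d[Y]\le2\mathsf d[\varepsilon|Y|]$. Finally, $\varepsilon|Y|\le_{cx}\varepsilon Z$. ∎

**Proof of Lemma 2.** Taking $\zeta=1$ gives $D(\lambda)\ge1/\rho[\beta_\lambda]$. It also gives $K\ge1$, since $\beta_\lambda\le_{cx}N_\lambda$. Monotonicity of $D$ follows from that of $\rho$, and subadditivity gives $\rho[\beta_\lambda\zeta]\le2\rho[\beta_{\lambda/2}\zeta]$.

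For integrable $\zeta$, clip it to $[-j,j]$. This does not increase the right sides of the two bounds, by Lemma 1(1) and monotonicity. Let $j\to\infty$ and use lower semicontinuity. ∎

## B. Proofs for §3

**Proof of Lemma 3.** The schedule $\bar x=\mathbb E^*X$ lies in $\mathcal X$, and $I(\bar x)\le\mathbb E^*I(X)$. Evaluating it against $\xi'$ gives the first claim.

For the second claim, drop the sign. Let $O_t'$ be $o_t(\xi_t')$ evaluated at a scenario drawn from $\mathbb P(\cdot\mid\mathcal E)$, with an independent draw for each $t$. By Jensen's inequality, $U\le_{cx}\sum_tO_t'$, and the $O'_t$ are independent. Since $o_t$ is $\mathcal F_{t-1}$-measurable, $o_t(\xi'_t)$ and $o_t(\xi_t)$ have the same unconditional law. So for Borel $B\subset(0,\infty)$,
$$
\sum_t\mathbb P(O_t'\in B)\le\frac1{\mathbb P(\mathcal E)}\sum_t\mathbb P(o_t(\xi_t)\in B)=\frac{\mathbb P(O\in B)}{\mathbb P(\mathcal E)}.\tag{5}
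$$

If $\zeta_i\ge0$ are i.i.d. and $f$ is convex, then $k\mapsto\mathbb Ef(\zeta_1+\dots+\zeta_k)$ is convex. Hence $O_t'\le_{cx}\Pi_1O_t'$. The independent sum of the variables $\Pi_1O'_t$ is compound Poisson, and its jump measure is the left side of (5). It is therefore $\le_{st}\Pi_{1/\mathbb P(\mathcal E)}O$. ∎

**Proof of Lemma 4.** Let $\mathcal U=\{O^+>0\}$ and $p'=\mathbb P(\mathcal U)$. If $p'>0$, optional stopping gives $\mathbb E[M_T\mid\mathcal U]>\ell$. Since $\operatorname{CVaR}_\lambda[M_T]\le\ell$, this forces $p'\le\lambda$. By concavity and $S_1[M_T]=0$,
$$
\mathbb EO^+\le\mathbb E[M_T\mathbf 1_{\mathcal U}]\le S_{p'}[M_T]\le\frac{S_\lambda[M_T]}{1-\lambda}\le2\lambda\ell .
$$

Write $y=\theta\hat M_{t-1}\le u$ and $b_t=\mathbb E_{t-1}o_t^+(\xi_t)=-\mathbb E_{t-1}\hat\Delta_t(\xi_t)$. Since $F(y)\le\kappa e^y$,
$$
\begin{aligned}
\mathbb E_{t-1}F(\theta\hat M_t)&=F(y)+e^y\varphi_t-\theta(e^y+\kappa-1)b_t\\
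&\ge F(y)(1+\varphi_t/\kappa)-\theta(e^u+\kappa-1)b_t .
\end{aligned}
$$
Multiply by $\prod_{s\le t}(1+\varphi_s/\kappa)^{-1}$, which is $\mathcal F_{t-1}$-measurable and at most one. Take expectations and sum over $t$. As $F(0)=\kappa$ and $\theta\sum_t\mathbb Eb_t\le2\lambda u$, this gives (3). ∎

In the next three proofs we bound $V^{\det}$ in terms of $A$. Letting $A\downarrow\rho[C^X]$ and optimizing over $X$ then gives the stated results.

**Proof of Proposition 1.** Let $m=\lceil1/\lambda\rceil+1\le2/\lambda$. We first show that, for $Z\ge0$,
$$
\mathbb P(Z\ge y)\le(2e/y)^y\ \text{ for all }y\ge2\quad\Longrightarrow\quad Z\le_{st}4(m+N_\lambda).\tag{6}
$$
For an integer $k\ge1$, take $y=4(k+1/\lambda)$. Then $y^2\ge64k/\lambda$, so $(2e/y)^2\le\lambda/(2k)$. Hence $\mathbb P(Z\ge y)\le(\lambda/2k)^k\le\mathbb P(N_\lambda=k)$. This shows that $\lfloor Z/4-1/\lambda\rfloor\le_{st}N_\lambda$, which proves (6).

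Put $a=2A/\mathsf d[\varepsilon]$, so that $\mathbb E|M_T|\le a$ by Lemma 1(2). Take $\ell=\ell'=2a$ and $\mathcal E=\{\tau=\infty\}$. Doob's inequality gives $\mathbb P(\mathcal E)\ge1/2$, and so $\mathbb E^*I(X)\le2A$.

*Clipped increments.* Let $s_t=(\Delta_t-o_t^++o_t^-)\mathbf 1_{\{t\le\tau\}}$, so that $|s_t|\le4a$. Let $f(y)=y^2$ on $[-\ell,\ell]$ and $f(y)=2\ell|y|-\ell^2$ elsewhere. For $t\le\tau$,
$$
s_t(\xi_t)^2\le f(M_t)-f(M_{t-1})-2M_{t-1}\Delta_t(\xi_t).
$$
Hence $\mathbb E\sum_ts_t(\xi_t)^2\le\mathbb Ef(M_{\tau\wedge T})\le4a^2$.

Let $Y$ be the centered version of $\sum_t\mathbb E^*s_t(\xi_t')$. Its summands are independent and bounded by $b=8a$, and their total variance is at most $8a^2\le b^2$. Under these conditions, Bennett's (1962) inequality gives $\mathbb P(|Y|\ge by)\le2(e/y)^y$. By (6) and Lemma 1(5),
$$
\mathsf d[Y]\le8b\,\mathsf d[\varepsilon(m+N_\lambda)].
$$
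Split $\varepsilon(N_\lambda-\lambda)$ according to the value of $\varepsilon$. The two parts are $\le_{cx}\pm(N_\lambda-\lambda)$, and $\mathsf d[\pm N_\lambda]\le K\mathsf d[\pm\beta_\lambda]\le K\mathsf d[\varepsilon]$. Therefore
$$
\mathsf d[Y]\le8b\,(m+1+2K)\,\mathsf d[\varepsilon]=128\,(m+1+2K)A.
$$

*Overshoots.* The variable $N_2$ satisfies the hypothesis of (6). By Lemma 3, $U^\pm\le_{icx}Z^\pm$, where $Z^\pm$ is a sum of $4(m+N_\lambda)$ independent copies of $O^\pm$. This sum splits into $4m$ copies of $O^\pm$ and four variables distributed as $\Pi_\lambda O^\pm$.

Since $\mathbb EO^\pm\le a/2$, we have $\mathbb E[O^\pm]\,\mathsf d[\varepsilon]\le A$. Lemma 1(3) and (2) give $\mathsf d[\pm\beta_\lambda O^\pm]\le2A$. A second use of Lemma 1(3) gives
$$
\mathsf d[\pm U^\pm]\le4mA+8KA+4(m+1)A.
$$

The sum $\sum_t\mathbb E^*\Delta_t(\xi_t')$ is centered. So Lemma 3 yields
$$
V^{\det}\le2A+\mathsf d[Y]+\mathsf d[U^+]+\mathsf d[-U^-]\le c\,(K+1/\lambda)A.\qquad∎
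$$

**Proof of Proposition 2.** Take $\ell=\ell'=A/\mathsf d[\beta_\lambda]$. By Lemma 1(4),
$$
\operatorname{CVaR}_\lambda[M_T]\le\operatorname{CVaR}_\lambda[C^X]\le\ell .
$$
The hypothesis gives $\mathsf d[\beta_\lambda]\ge\rho[\beta_\lambda]/2\ge\max\{\lambda,1/(2D)\}$. Hence
$$
\ell\le2DA,\qquad\lambda\ell\le A.\tag{7}
$$

*The rare event.* Let $u=\frac13\log(1/\lambda)\ge3$ and $s=e^{-u}$, so that $\lambda=s^3$. Define $\mathcal E=\{\tau=\infty,\ \Lambda\le2u\}$. Lemma 4 with $\kappa=1$ gives
$$
\mathbb Ee^{\theta\hat M_T-\Lambda}\ge1-2us^2 .
$$
The integrand is always at most $1/s$. Exits through the upper barrier have probability at most $\lambda$, so they contribute at most $s^2$. On the rest of the complement of $\mathcal E$, either $\hat M_T<-\ell$ or $\Lambda>2u$, and the integrand is at most $s$. Thus
$$
\mathbb P(\mathcal E)\ge s\big(1-(2u+1)s^2-s\big)\ge s/2\ge\sqrt\lambda .
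$$
In particular $\mathbb P(\mathcal E)\ge\lambda$, and so $\mathbb E^*I(X)=\mathbb E^*C^X-\mathbb E^*M_T\le2\ell$.

*Truncated increments.* Fix a scenario in $\mathcal E$ and let $Y=\sum_t\hat\Delta_t(\xi_t')$. The summands are independent, have nonpositive means, and are at most $2\ell$. For $r\ge1$ and $y\le2u$,
$$
\psi(ry)\le R\,\psi(y),\qquad R:=\psi(2ur)/\psi(2u)\ge r^2 .
$$
For $y>0$, this holds because $\psi(ry)/\psi(y)$ is increasing: it is a ratio of positive power series with increasing coefficient ratios. For $y<0$, it holds because $\psi(y)/y^2$ is increasing. Consequently,
$$
\mathbb Ee^{r\theta Y}\le\prod_t(1+R\varphi_t)\le e^{R\Lambda}\le e^{2uR}.
$$
Given an integer $k\ge1$, choose $r$ with $e^{2ur}=ke^{2u}$. Then $R\le2k$, and
$$
\mathbb P(Y\ge8\ell k)\le e^{-8ukr+4uk}=(s/k)^{4k}\le(s\lambda/k)^k\le\mathbb P(N_\lambda=k).
$$
So $Y\le_{st}8\ell(1+N_\lambda)$ in every scenario of $\mathcal E$. By Jensen's inequality, $\mathbb E^*Y\le_{icx}8\ell(1+N_\lambda)$. Using (7),
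$$
\rho[\mathbb E^*Y]\le8\ell\,(1+\lambda+K\mathsf d[\beta_\lambda])\le(16D+8+8K)A .
$$

*Overshoots.* By Lemma 4, $O^+$ has the law of $\beta_\lambda\zeta$ for some integrable $\zeta\ge0$. By (2) and (7), $\rho[\beta_\lambda\zeta]\le2\lambda\ell+A\le3A$. Lemma 3 and Poisson thinning give $U^+\le_{icx}\Pi_{\sqrt\lambda}\zeta$.

Write $N=N_{\sqrt\lambda}$. For $k\ge1$,
$$
\mathbb P(N\ge2k)\le\lambda^k/(2k)!\le\mathbb P(N_\lambda=k),
$$
so $\lfloor N/2\rfloor\le_{st}N_\lambda$. Also $N\le\mathbf 1_{\{N\ge1\}}+2\lfloor N/2\rfloor$. Splitting the compound sum accordingly,
$$
\rho[U^+]\le\rho[\beta_{\sqrt\lambda}\zeta]+2\rho[\Pi_\lambda\zeta]\le\big(D(\sqrt\lambda)+2K\big)\rho[\beta_\lambda\zeta]\le3(D+2K)A .
$$

On $\mathcal E$ we have $\Delta_t=\hat\Delta_t+o_t^+$ for all $t$. Lemma 3 now gives
$$
V^{\det}\le2\ell+\rho[\mathbb E^*Y]+\rho[U^+]\le c\,(K+D)A.\qquad∎
$$

**Proof of Proposition 3.** Letting $\lambda\to0$ in Lemma 1(4) gives $C^X\le A/g_0$ almost surely. Put $w_t(x)=\operatorname{ess\,sup}(-x\cdot\xi_t)\in[0,\infty]$. For each integer $j\ge1$, successive conditioning shows that the event
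$$
\{\Delta_t(\xi_t)\ge\min\{w_t(X_t),j\}-1/j\ \text{ for all }t\}
$$
has positive probability. Hence some $x\in\mathcal X$ satisfies
$$
I(x)+\sum_t\min\{w_t(x_t),j\}\le A/g_0+T/j .
$$
For $j>A/g_0+T$ the truncation is inactive, and so $\rho[C^x]\le\operatorname{ess\,sup}C^x\le A/g_0+T/j$. Let $j\to\infty$. ∎

## C. Proofs for §4

### C.1. Proof of Theorem 1

*Upper bound.* Fix $\lambda\le1/2$. If $\lambda>e^{-9}$, then $1/\lambda\le e^9D(\lambda)$. If $\rho[\beta_\lambda]<2\lambda$, then $1/\lambda\le2D(\lambda)$. In both cases Proposition 1 gives (4). In the remaining case Proposition 2 gives it.

Now suppose that $\Gamma=\Gamma(\rho)$ is finite, and note that $\Gamma\ge1$. If $D\le\Gamma$ everywhere, then $g_0\ge1/\Gamma$ and Proposition 3 applies. Otherwise, let $\lambda$ be the largest number of the form $2^{-j}$, $j\ge1$, with $D(\lambda)>\Gamma$. Then $K(\lambda)\le\Gamma$ by the definition of $\Gamma$, and $D(\lambda)\le2D(2\lambda)\le2\Gamma$. Apply (4).

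*Lower bound.* Fix $\lambda\le1/2$ and bounded nonzero variables $\zeta$ and $Z$, with $Z\ge0$. Put $\nu=\mathbb E\zeta$ and $w=\mathsf d[\beta_\lambda\zeta]$. We build a model with $m+1$ periods.

In period $t\le m$, the loss per share is $\eta_t=b_t\zeta_t-\lambda\nu/m$. Here the $b_t$ are Bernoulli with mean $\lambda/m$, the $\zeta_t$ are copies of $\zeta$, and all these variables and $Z$ are independent. Let $W=\mathsf d[\sum_t\eta_t]$, and scale $Z$ so that $\rho[Z]=W$.

Schedules satisfy $1\ge x_1\ge\dots\ge x_m\ge0$, and each share sold early costs $Z$. Formally, $I(x)=(1-x_m)\mathbb EZ$, and in period $m+1$ the trader holds $1-x_m$ units of a second asset with loss $Z-\mathbb EZ$. The model is convex, and
$$
C^x=\sum_{t\le m}x_t\eta_t+(1-x_m)Z .
$$
Since $Z\ge0$ and $x_t\eta_t\ge_{cx}x_m\eta_t$, we have $\rho[C^x]\ge x_mW$. Conditioning on $Z$ gives $\rho[C^x]\ge(1-x_m)W$. Thus $V^{\det}\ge W/2$.

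Let $\sigma$ be the first $t$ with $b_t=1$, or $\sigma=m$ if there is none. Let $\mathcal J$ be the event that some $b_t=1$, so that $\mathbb P(\mathcal J)\le\lambda$. The policy $X_t=\mathbf 1_{\{t\le\sigma\}}$ costs at most
$$
\mathbf 1_{\mathcal J}\zeta_\sigma-\lambda\nu\sigma/m+\mathbf 1_{\mathcal J}Z,
$$
and the sum of the first two terms is centered.

By Lemma 1(1)–(2), $\lambda|\nu|\,\mathsf d[\varepsilon]\le2\mathsf d[\nu\beta_\lambda]\le2w$. So any variable confined to an interval of length $\lambda|\nu|$ has risk premium at most $2w$. This applies to the second term. With $r=\mathbb P(\mathcal J)/\lambda$, the first term has the law of
$$
\beta_r(\beta_\lambda\zeta-\lambda\nu)+\lambda\nu\beta_r .
$$
Its first part is $\le_{cx}\beta_\lambda\zeta-\lambda\nu$, so its risk premium is at most $w+2w$.

Altogether $V\le5w+\rho[\beta_\lambda Z]$, and therefore
$$
\operatorname{Gap}(\rho)\ge\Big(\frac{10w}{W}+\frac{2\rho[\beta_\lambda Z]}{\rho[Z]}\Big)^{-1}.
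$$
As $m\to\infty$, the sum $\sum_tb_t\zeta_t$ converges in law to $\Pi_\lambda\zeta$ with bounded second moments. It thus converges in $L^1$ under a suitable coupling, and $\liminf W\ge\mathsf d[\Pi_\lambda\zeta]$. Optimizing over $\zeta$ and $Z$ gives
$$
\operatorname{Gap}(\rho)\ge(10/K+2/D)^{-1}\ge\min\{K,D\}/12.\qquad∎
$$

### C.2. Proof of Theorem 2

*Sufficiency.* The case $H=0$ is immediate, and $H=\infty$ follows from Proposition 3. For the other cases, suppose that $\mathbb Ee^{\theta C^X}<\infty$, and let $\chi_t(x)=\log\mathbb Ee^{-\theta x\cdot\xi_t}$. Each $e^{\theta M_t}$ is integrable, so each $\chi_t(X_t)$ is finite almost surely. The variable $\exp(\theta M_T-\sum_t\chi_t(X_t))$ therefore has mean one. Using it as a density,
$$
\mathbb Ee^{\theta C^X}\ge\inf_x\exp\Big(\theta I(x)+\sum_t\chi_t(x_t)\Big)=\inf_x\mathbb Ee^{\theta C^x}.
$$
Take logarithms, add $H$, divide by $\theta$, and minimize over $\theta$.

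*Necessity.* Suppose that $\operatorname{Gap}(\rho)=1$. For $y\in\mathbb R^n$, let $\rho_n(y)=\rho[Y]$, where $Y=y_i$ for a uniformly random index $i$. Let $p^\theta(y)$ be the probability vector proportional to $(e^{\theta y_i})_i$, with $p^\infty(y)$ defined as the limit. On a finite space, a subgradient of $\rho$ at a variable is a probability $P$ with $\mathbb E_P\le\rho$ and equality at that variable.

*Step 1: if $y$ has distinct coordinates, then $p^\theta(y)$ is a subgradient of $\rho_n$ at $y$ for some $\theta\in[0,\infty]$.*

Assume that $y_n$ is the largest coordinate, and put $z_i=y_n-y_i$ for $i<n$. For small $\delta>0$, choose integers $a_i\ge1$ with $a_i\delta<z_i<(a_i+2)\delta$. Let $m=\max_{i,k}a_i(a_k+2)$. Let $J$ be independent of $Y$, with full support $\{0,\dots,m\}$ and $\mathbb EJ\le1$. Choose a subgradient $P$ at $Y-\delta J$, and let $P_2$ be its marginal on $J$.

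Consider the following two-period convex model. The first loss is $Y-\mathbb EY$. In the second period, the trader chooses a function $v$ in a box around $v^*(j)=-\delta j$ and loses $v(J)-\mathbb Ev(J)$. The impact cost is $c_0+\mathbb Ev(J)-P_2\cdot v$, with $c_0$ large enough to make it nonnegative. Up to a constant, the total cost is $Y+v(J)-P_2\cdot v$. Testing against $P$ shows that $v^*$ is an optimal schedule.

An adaptive trader may let $v$ depend on $i$. Since the gap is one,
$$
\rho[Y-\delta J+f]\ge\rho[Y-\delta J]
$$
for all small $f(i,j)$ that satisfy $\sum_jP_2(j)f(i,j)=0$ for every $i$. By convexity, some subgradient at $Y-\delta J$ is orthogonal to all such $f$. This subgradient has the product form $p_iP_2(j)$.

Put $e_j=P_2(j)/\mathbb P(J=j)$. Law invariance implies that
$$
y_i-\delta j>y_k-\delta l\quad\Longrightarrow\quad p_ie_j\ge p_ke_l .\tag{8}
$$
Indeed, otherwise we could swap the two values on subsets of equal probability. That would preserve the law of $Y-\delta J$ and raise its expectation under the subgradient density above its risk.

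By (8), $e$ is nonincreasing and $p_n>0$. If $e_j=0<e_{j-1}$ for some $j$, then (8) gives $p=p^\infty(y)$. Otherwise all $e_j$, and hence all $p_i$, are positive. With $r_i=\log(p_n/p_i)\ge0$, (8) gives
$$
\log(e_j/e_{j+a_i})\le r_i\le\log(e_j/e_{j+a_i+2}),
$$
each inequality holding whenever its indices are at most $m$. Telescoping from $0$ to $a_i(a_k+2)$ yields $a_ir_k\le(a_k+2)r_i$.

Let $\delta\to0$ along a subsequence. The ratios $r_i/z_i$ have a common limit $\theta\in[0,\infty]$, so $p\to p^\theta(y)$. For each $\delta$, we have $p\cdot y'\le\rho_n(y')$ for all $y'$, and $p\cdot y\ge\rho[Y-\delta J]$. By lower semicontinuity, the limit is a subgradient at $y$.

*Step 2: $\rho_n=\operatorname{EVaR}_{H_n}$ for some $H_n\in[0,\log n]$.*

Work on the connected open set where $y_n$ is the unique maximum. There $\operatorname{EVaR}_H[Y]$ is jointly continuous in $(H,y)$. It increases strictly from the mean to the maximum as $H$ runs through $[0,\log n]$. So the equation $\rho_n(y)=\operatorname{EVaR}_{H(y)}[Y]$ defines a continuous function $H(y)$.

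Where $0<H(y)<\log n$, we have
$$
H(y)=\max_{\theta}\{\theta\rho_n(y)-\log\mathbb Ee^{\theta Y}\},
$$
and the maximizer is the unique $\theta$ with $p^\theta(y)\cdot y=\rho_n(y)$. Thus $H$ is locally Lipschitz there. Almost everywhere, its gradient is $\theta(\nabla\rho_n(y)-p^\theta(y))$, which vanishes by Step 1.

So $H$ is continuous, and it is locally constant wherever its value lies in $(0,\log n)$. By connectedness it is constant. Symmetry and continuity extend the identity to $\mathbb R^n$.

*Step 3: passage to $L^1$.*

Splitting atoms shows that $H_n=\min\{H_{2n},\log n\}$. With $H=\lim_jH_{2^j}$, it follows that $\rho_{2^j}=\operatorname{EVaR}_H$ for every $j$.

For $Y\in L^1$, let $Y_j$ be its conditional expectation on $2^j$ equally likely quantile cells. Jensen's inequality and lower semicontinuity give $\rho[Y_j]\to\rho[Y]$. The same convergence holds for $\operatorname{EVaR}_H$. This is clear for $H\in\{0,\infty\}$. For other $H$, consider the continuous functions
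$$
s\mapsto s\log\mathbb Ee^{Y_j/s}+sH\quad\text{on }[0,\infty),
$$
with value $\max Y_j$ at zero. They increase in $j$ to the corresponding function for $Y$, and they are bounded below by $\mathbb EY+sH$. By compactness, their minima converge to the minimum of the limit. Hence $\rho[Y]=\operatorname{EVaR}_H[Y]$. ∎

## D. Proofs for §5

### D.1. Proof of Theorem 3

Let $p=\min\{q,1-q\}=e^{-L}$. If $q>1/2$, reverse the signs of $\Delta_t$ and $M_t$ throughout this proof. Because $S_q[Y]=S_{1-q}[-Y]$ for centered $Y$, in both cases we then have
$$
S_q[C^X]\ge\max\{q\,\mathbb EI(X),\,S_p[M_T]\}.
$$
For a schedule, $S_q[C^x]=qI(x)+S_p[M_T]$. When $I=0$, every policy satisfies $S_q[C^X]=S_p[M_T]$.

*Upper bound, without convexity.* Let $A>S_q[C^X]$ and let $L$ be large. Apply Lemma 4 with
$$
\lambda=p,\qquad\ell=A/p,\qquad\ell'=\infty,\qquad\kappa=L/(\log L)^2,\qquad u=2\log\kappa .
$$
We have $F(\theta\hat M_T)\le F(u)$. By Bernoulli's inequality, $\prod_t(1+\varphi_t/\kappa)^{-1}\le e^{-\Lambda/\kappa}$. So (3) gives
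$$
\mathbb Ee^{-\Lambda/\kappa}\ge\kappa/F(u)-2pu .
$$
Let $\mathcal E=\{\tau=\infty,\ \Lambda\le\kappa\log L\}$. Since $F(u)=(1+o(1))\kappa^2$,
$$
\mathbb P(\mathcal E)\ge\frac{\kappa}{F(u)}-2pu-\frac1L-p=\frac{1+o(1)}{\kappa}.
$$
Here and below, the $o(1)$ terms depend only on $L$.

Put $B=\sum_t\mathbb E_{t-1}o_t^+(\xi_t)$. Then $\mathbb E[qI(X)+B]\le3A$, so some scenario in $\mathcal E$ satisfies $qI(X)+B\le(3+o(1))\kappa A$. Let $x$ be the schedule that $X$ follows in this scenario.

Against $\xi'$, the price term of $x$ is $Y=\sum_t\hat\Delta_t(\xi_t')$ plus a nonnegative variable of mean $B$. Moreover $\log\mathbb Ee^{\theta Y}\le\Lambda$. For $0\le Q\le1$ with $\mathbb EQ=p$, Jensen's inequality under the density $Q/p$ gives $\mathbb E[QY]\le p(L+\Lambda)/\theta$. Since $p/\theta=A/u$,
$$
S_q[C^x]\le A\Big(\frac{L+\kappa\log L}{2\log\kappa}+(3+o(1))\kappa\Big)=(1+o(1))\frac{L}{2\log L}\,A .
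$$

*Lower bound, in a convex model.* Let
$$
m=\lfloor L/(2\log L)\rfloor,\qquad\delta=L^{-2},\qquad W=pm(1-\delta),
$$
so that $\delta^m\ge p$. Let $b_1,\dots,b_m$ be Bernoulli with mean $\delta$, and let $b$ be Bernoulli with mean $p^2$, all independent. Use the schedules of Appendix C.1, with $I=0$ and
$$
M_T=\sum_{t\le m}x_t(b_t-\delta)+(1-x_m)\,W\,(b/p^2-1).
$$

The variable
$$
Q=b+(1-b)\,\frac{p}{1+p}\,\delta^{-m}\prod_tb_t
$$
lies in $[0,1]$ and has mean $p$. For every schedule,
$$
\mathbb E[QM_T]=(1-p)\Big(p(1-\delta)\sum_{t\le m}x_t+(1-x_m)W\Big)\ge(1-p)W .
$$

Now hold the full position until the first $b_t=1$, and then exit. The first sum in $M_T$ is at most one. The last term is at most a nonnegative variable of mean at most $m\delta W$. Hence $S_p[M_T]\le p+m\delta W$, and
$$
\frac{V^{\det}}{V}\ge\frac{(1-p)(1-\delta)\,m}{1+m^2\delta}=(1+o(1))\frac{L}{2\log L}.
$$
The shocks $b_t$ are losses when $q\le1/2$ and gains when $q>1/2$. ∎

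### D.2. Proof of Corollary 2

For $\zeta\ge0$, we have $\rho[\beta_\lambda\zeta]=\int_0^\infty g(\lambda\mathbb P(\zeta>y))\,dy$. This gives the upper bound on $D$, and indicators give the lower bound.

For bounded $\zeta$, put $s_\pm(y)=\lambda\,\mathbb P(\pm\zeta>y)$. Then
$$
\mathsf d[\beta_\lambda\zeta]=\int_0^\infty\big(h(s_+(y))+h(1-s_-(y))\big)\,dy .
$$
The sum $\Pi_\lambda\zeta$ is the integral over $y>0$ of the number of jumps above $y$ minus the number of jumps below $-y$. By sublinearity,
$$
\mathsf d[\Pi_\lambda\zeta]\le\int_0^\infty\big(\mathsf d[N_{s_+(y)}]+\mathsf d[-N_{s_-(y)}]\big)\,dy .
$$
Since $\mathsf d[N_s]=\sum_kh(\pi_k(s))$ and $\mathsf d[-N_s]=\sum_kh(1-\pi_k(s))$, the upper bound on $K$ follows. Signed indicators give the lower bound.

*Part 1.* Take $\lambda=2^{-1/\alpha}$, so that $D=2$, and let $s\le\lambda$. Concavity and $\pi_k(s)\le s^k\le1/2$ give
$$
h(\pi_k(s))\le2h(s^k)\le2k\,s^{\alpha(k-1)}h(s).
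$$
So the first series is at most $8$. For the second series, use
$$
h(1-r)\le(1-\alpha)r,\qquad h(1-s)\ge2s\,h(1/2)\ge(1-\alpha)s\log2,\qquad\sum_k\pi_k(s)=s .
$$
These bound it by $1/\log2$. Now apply (4).

*Part 2.* Mixing with the mean multiplies $h$ by $w$, which leaves $K$ unchanged. For both measures $g$ is concave and linear near zero, so $D(\lambda)=1/\lambda$. The two measures therefore have the same $\Gamma$.

*Part 3.* This $g$ is concave, and $g(0+)=0$. For fixed $s$, the term $h(\pi_k(s))$ is of order $1/(k\log k)$ as $k\to\infty$. Hence $K(\lambda)=\infty$ for every $\lambda\le1/2$, and Corollary 1 applies. ∎
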